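\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Local Minima of Sinkhorn Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A common way to summarize a data distribution is to move $N$ equally weighted points so as to decrease an entropic optimal transport cost or its debiased version, the Sinkhorn divergence. Both losses are nonconvex in the positions of the points, which raises the question of how far from the data a descent method can stop.

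We determine this distance in the worst case, up to logarithmic factors. For every distribution on the unit ball of $\R^d$, including empirical measures, every local minimizer of either loss has squared 2-Wasserstein error at most of order $\e+\e^{-(d-1)/2}/N$, where $\e$ is the regularization parameter. Gradient descent reaches this accuracy from almost every initialization. For $d\geq2$, both terms are necessary. In particular, the Sinkhorn divergence has spurious local minimizers for all large $N$, and its Wasserstein gradient flow fails to reach the target for an open set of targets and initial measures, which includes smooth positive densities. This gives a negative answer to a question of Carlier, Chizat, and Laborde.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be a compactly supported probability measure on $\R^d$. Many procedures in machine learning replace $\mu$ by a \emph{point cloud}
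\[
\nu_Y=\frac1N\sum_{i=1}^N\delta_{y_i},\qquad Y=(y_1,\dots,y_N)\in(\R^d)^N,
\]
chosen by minimizing a transport loss. Since the work of Cuturi \cite{Cuturi}, this loss is often regularized. For $\e>0$, the \emph{entropic transport cost} and the \emph{Sinkhorn divergence} are
\begin{align*}
\OT_\e(\mu,\nu)&=\min_{\pi}\ \int\tfrac12|x-y|^2\,d\pi(x,y)+\e\,\KL(\pi\,|\,\mu\otimes\nu),\\
S_\e(\mu,\nu)&=\OT_\e(\mu,\nu)-\tfrac12\OT_\e(\mu,\mu)-\tfrac12\OT_\e(\nu,\nu),
\end{align*}
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The first is used for clustering and for coresets \cite{MenaEM,Mena,Yin}. The second vanishes exactly when $\nu=\mu$, and is used to train generative models and to drive particle flows \cite{Genevay,Feydy}.

Neither loss is convex in $Y$, and both can have critical points far from $\mu$. For example, placing all $N$ points at the mean of $\mu$ always gives a critical point. Nevertheless, descent methods perform well in experiments \cite{Feydy,MenaEM}. Carlier, Chizat, and Laborde \cite{CCL} proved that the Wasserstein gradient flow of $S_\e(\mu,\cdot)$ is well posed, and left open whether it converges to $\mu$. The guarantees we are aware of concern special targets, such as Gaussians \cite{HL} and Gaussian mixtures \cite{MenaEM,Mena}. We study the local minimizers of both losses for arbitrary $\mu$.

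\subsection{Main results}
We consider the two problems
\begin{align}
&\min_{Y\in(\R^d)^N}\ \OT_\e(\mu,\nu_Y),\tag{EOT}\label{EOT}\\
&\min_{Y\in(\R^d)^N}\ S_\e(\mu,\nu_Y),\tag{SD}\label{SD}
\end{align}
and write $L(Y)$ for either objective. Gradients are taken with respect to the norm $\|V\|^2=\frac1N\sum_i|v_i|^2$. We call $Y$ \emph{stable} if $\nabla L(Y)=0$ and $D^2L(Y)$ is positive semidefinite, so every local minimizer is stable. We write $W_2$ for the 2-Wasserstein distance and $B_R$ for the closed ball of radius $R$ about the origin. Constants with subscript $d$ are positive and depend only on $d$.

Our first result shows that stable clouds are accurate. It requires no density, connectedness, or cluster separation.

\begin{theorem}[Accuracy of stable clouds]\label{t:upper}
Let $d,N\geq1$, let $\mu$ be a probability measure on $B_R$, and let $0<\e\leq R^2$. If $Y$ is stable for \eqref{EOT} or for \eqref{SD}, then
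\begin{equation}\label{e:upper}
W_2^2(\mu,\nu_Y)\leq 7d\e+C_d\,\frac{R^2}{N}\Big(\frac{R^2}{\e}\Big)^{\frac{d-1}{2}}\log\frac{2R^2}{\e}.
\end{equation}
If $\supp\mu$ can be covered by $\mathcal N$ balls of radius $\e/(3R)$, then also
\begin{equation}\label{e:cover}
W_2^2(\mu,\nu_Y)\leq 7d\e+\frac{11R^2\mathcal N}{N}.
\end{equation}
\end{theorem}

The last term of \eqref{e:cover} does not involve the ambient dimension, so this form is the useful one for data on a low dimensional set.

The proof counts the \emph{wide} points of the cloud, whose share of the data has variance much larger than $\e$. We move these points along directions in which the conditional law of the data is spread out. Perturbations of this kind were used to exclude degenerate Wasserstein projections by Cuesta-Albertos, Matr\'an, and Rodr\'iguez-Rodr\'iguez \cite{Cuesta} and by Craig, Osting, Wang, and Xu \cite{Craig}. The comparison of a variance with $\e$ is the splitting criterion of deterministic annealing \cite{Rose}. All of these arguments divide mass, which a single point of a cloud cannot do. We replace splitting by a dimension count, which shows that in any family of wide points, a fixed proportion must each dominate the family somewhere (Proposition~\ref{p:count}).

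A packing inequality then limits how many such points there can be (Lemma~\ref{l:pack}). Its closest antecedent is due to M\'erigot, Santambrogio, and Sarrazin \cite[Theorem 3]{MSS}. For $\e=0$ and $\mu$ with a density, they use Minkowski sums of power cells to bound the squared error of a critical cloud by $Cs^{1-d}/N$, \emph{assuming} that its points are at mutual distance at least $s$. Theorem~\ref{t:upper} makes no such assumption, and $\sqrt\e$ takes the place of $s$.

Since only second order stationarity is needed, we obtain a guarantee for gradient descent.

\begin{theorem}[Convergence of gradient descent]\label{t:gd}
In the setting of Theorem~\ref{t:upper}, let $0<\tau<(1+4\log N)^{-1}$. For Lebesgue almost every $Y^0$, the iterates $Y^{k+1}=Y^k-\tau\nabla L(Y^k)$ converge to a stable cloud, which therefore satisfies \eqref{e:upper} and \eqref{e:cover}.
\end{theorem}

For unregularized quantization, convergence of the iterates was obtained from a \L ojasiewicz-type inequality by Portales, Cazelles, and Pauwels \cite{PCP}, without information on the quality of the limit.

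The term $d\e$ is expected for \eqref{EOT}, whose minimizers are biased. The Sinkhorn divergence was designed to remove this bias, so one might hope that its local minimizers converge to $\mu$ as $N\to\infty$. Our next result shows that this is false. For a closed ball $\Omega$, let $\PP(\Omega)$ be the set of probability measures on $\Omega$, with the narrow topology. Let $\Psi_{\mu,\nu}$ be the first variation of $S_\e(\mu,\cdot)$ at $\nu$. By a \emph{gradient flow in $\Omega$}, we mean a continuous curve $(\nu_t)_{t\geq0}$ in $\PP(\Omega)$ along which $S_\e(\mu,\nu_t)$ is nonincreasing and which solves
\begin{equation}\label{e:flow}
\partial_t\nu_t=\nabla\cdot(\nu_t\nabla\Psi_{\mu,\nu_t})
\end{equation}
in the sense of distributions in the interior of $\Omega$. This includes the Wasserstein gradient flow of \cite{CCL}.

\begin{theorem}[Spurious local minimizers of the Sinkhorn divergence]\label{t:trap}
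Let $d\geq2$. There are $R_d,c_d,N_d$ such that, for every $\e>0$ and $\Omega=B_{R_d\sqrt\e}$, there exist nonempty open sets $\mathcal A,\mathcal B\subset\PP(\Omega)$ with the following properties for every $\mu\in\mathcal A$.
\begin{enumerate}[(i)]
\item For every $N\geq N_d$, \eqref{SD} has a local minimizer $Y$ that is not a global minimizer and satisfies $W_2^2(\mu,\nu_Y)\geq c_d\e$.
\item Every gradient flow in $\Omega$ with $\nu_0\in\mathcal B$ satisfies $W_2^2(\mu,\nu_t)\geq c_d\e$ for all $t\geq0$.
\end{enumerate}
\end{theorem}

Hardion and Lacombe \cite{HL} showed that the flow between Gaussians converges when the initial covariance is nonsingular, and can fail when it is singular. The failure in Theorem~\ref{t:trap} involves no such degeneracy. Because $\mathcal A$ and $\mathcal B$ are open, both contain smooth densities that are positive on all of $\Omega$, and no small perturbation of the data or of the initialization restores convergence. For the sliced Wasserstein loss, stable spurious critical points were recently constructed in \cite{Sliced}.

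The proof runs the Schr\"odinger system backwards: we choose the potential first and read off the target. This reduces the problem to prescribing local maxima of a ratio of Laplace transforms.

Our last result shows that the dependence on $N$ and $\e$ in \eqref{e:upper} is optimal up to logarithms.

\begin{theorem}[Sharpness]\label{t:lower}
Let $d\geq2$. There are $c_d,\e_d,N_d$ such that the following holds for $0<\e\leq\e_d$, $N\geq N_d$, and each of \eqref{EOT} and \eqref{SD}. There exist $\mu\in\PP(B_1)$ and a local minimizer $Y$ with
\[
W_2^2(\mu,\nu_Y)\geq c_d\Big(\e+\min\Big\{1,\ \frac1N\big(\e\log(N/\e)\big)^{-\frac{d-1}{2}}\Big\}\Big).
\]
\end{theorem}

\begin{remark}[Choice of the regularization]
Let $d\geq2$ and $\e=N^{-\gamma}$ with $\gamma>0$, and consider the largest squared error of a local minimizer over all $\mu\in\PP(B_1)$. By Theorems~\ref{t:upper} and~\ref{t:lower}, it tends to zero if $\gamma<2/(d-1)$, and stays bounded away from zero if $\gamma>2/(d-1)$. The best exponent is $\gamma=2/(d+1)$, which gives $N^{-2/(d+1)}$ up to logarithms.
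\end{remark}

Section~\ref{s:prelim} derives the optimality conditions. Theorems~\ref{t:upper} and~\ref{t:gd} are proved in Section~\ref{s:upper}, Theorem~\ref{t:trap} in Section~\ref{s:trap}, and Theorem~\ref{t:lower} in Section~\ref{s:lower}. Section~\ref{s:disc} lists the questions that remain.

\section{Preliminaries}\label{s:prelim}

We begin with standard facts on entropic transport; see \cite{Feydy}. For compactly supported probability measures $\alpha,\beta$, set
\[
H(\alpha,\beta)=\max_\pi\ \int x\cdot y\,d\pi-\e\,\KL(\pi\,|\,\alpha\otimes\beta).
\]
Then $\OT_\e(\alpha,\beta)=\frac12\int|x|^2d\alpha+\frac12\int|y|^2d\beta-H(\alpha,\beta)$. Up to additive constants, the objectives of \eqref{EOT} and \eqref{SD} are therefore
\begin{equation}\label{e:objectives}
\tfrac12\|Y\|^2-H(\mu,\nu_Y)\qquad\text{and}\qquad\tfrac12H(\nu_Y,\nu_Y)-H(\mu,\nu_Y).
\end{equation}
A coupling is optimal if and only if it has the form $e^{(x\cdot y-u(x)-\psi(y))/\e}\,\alpha\otimes\beta$ with $u,\psi$ continuous. The potential $\psi=\psi_{\alpha,\beta}$ is unique up to a constant, and extends to $\R^d$ by
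\begin{equation}\label{e:potential}
\psi_{\alpha,\beta}(y)=\e\log\int e^{(x\cdot y-u(x))/\e}\,d\alpha(x).
\end{equation}
The potential $u$ extends in the same way. The first variation of $S_\e(\mu,\cdot)$ at $\nu$ is $\Psi_{\mu,\nu}=\psi_{\nu,\nu}-\psi_{\mu,\nu}$.

\begin{lemma}[\cite{Feydy}]\label{l:feydy}
Let $\Omega$ be a closed ball. Then $S_\e$ is continuous and nonnegative on $\PP(\Omega)^2$, and vanishes exactly on the diagonal. It is convex in each argument, and
\begin{equation}\label{e:convex}
S_\e(\mu,\nu')\geq S_\e(\mu,\nu)+\int\Psi_{\mu,\nu}\,d(\nu'-\nu).
\end{equation}
The potentials, normalized at a fixed point, depend continuously on the two measures in the uniform norm on $\Omega$.
\end{lemma}

Differentiating \eqref{e:potential} shows that $\nabla\Psi_{\mu,\nu}$ also depends continuously on $(\mu,\nu)$ in the uniform norm on $\Omega$.

For a point cloud, with repeated points allowed, duality gives
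\begin{align}
H(\mu,\nu_Y)&=\min_{\psi\in\R^N}\ \frac1N\sum_i\psi_i+\e\int\log\Big(\frac1N\sum_ie^{(x\cdot y_i-\psi_i)/\e}\Big)d\mu(x),\label{e:dual}\\
\tfrac12H(\nu_Y,\nu_Y)&=\min_{\phi\in\R^N}\ \frac1N\sum_i\phi_i+\frac\e2\Big(\frac1{N^2}\sum_{i,j}e^{(y_i\cdot y_j-\phi_i-\phi_j)/\e}-1\Big).\label{e:selfdual}
\end{align}
With $\psi$ and $\phi$ optimal, define
\[
p_i(x)=\frac{e^{(x\cdot y_i-\psi_i)/\e}}{\sum_je^{(x\cdot y_j-\psi_j)/\e}},\qquad
P_{ij}=\frac1Ne^{(y_i\cdot y_j-\phi_i-\phi_j)/\e},\qquad
M_i=\sum_jP_{ij}(y_j-y_i)(y_j-y_i)^T.
\]
Let $X\sim\mu$ and, given $X$, let $I=i$ with probability $p_i(X)$. The first order conditions say that $I$ is uniform on $\{1,\dots,N\}$ and that the symmetric matrix $P$ is stochastic. We write $\mu_i$ for the law of $X$ given $I=i$, $b_i$ for its mean, and $\Sigma_i$ for its covariance matrix.

\begin{lemma}\label{l:deriv}
The functions \eqref{e:dual} and \eqref{e:selfdual} are real analytic in $Y$.
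\begin{enumerate}[(i)]
\item The first has gradient $(b_i)_i$, and its second derivative in the direction $V$ is $\mathcal E(V)/\e$, where
\[
\mathcal E(V)=\min_{\varphi\in\R^N,\ f\in L^2(\mu)}\E\big(X\cdot v_I-\varphi_I-f(X)\big)^2.
\]
\item The second has gradient $(\sum_jP_{ij}y_j)_i$, and its second derivative in the direction $V$ is at most $\frac1N\sum_iv_i^T(\Id+2M_i/\e)v_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The expression minimized in \eqref{e:dual} is analytic in $(Y,\psi)$. Its second derivative in the direction $(V,\varphi)$ is $\e^{-1}\E\Var(X\cdot v_I-\varphi_I\,|\,X)$. For $V=0$, this is positive unless $\varphi$ is constant. By the implicit function theorem, the minimizer normalized by $\sum_i\psi_i=0$ is analytic in $Y$. The gradient of the minimum is the partial gradient in $Y$, and its Hessian is obtained by minimizing the joint Hessian over $\varphi$. This proves (i).

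The expression in \eqref{e:selfdual} has positive definite Hessian in $\phi$, because of the terms with $i=j$. Analyticity and the gradient formula follow in the same way. At $Y+tV$, use the competitor $\phi_i+\frac12(|y_i+tv_i|^2-|y_i|^2)$. It gives an upper bound that is exact at $t=0$, and whose second derivative there is
\[
\|V\|^2+\frac1{2N}\sum_{i,j}P_{ij}\Big(\frac{((y_i-y_j)\cdot(v_i-v_j))^2}{\e}-|v_i-v_j|^2\Big).
\]
Drop the last term, and use $(a-b)^2\leq2a^2+2b^2$ and the symmetry of $P$ to obtain (ii).
\end{proof}

In particular, the $i$th component of the gradient of \eqref{SD} is $\nabla\Psi_{\mu,\nu_Y}(y_i)$. Next, we show that the entropic transport of a cloud to itself moves mass only a short distance, however the points are arranged.

\begin{lemma}\label{l:self}
For every $Y$, we have $\frac1N\sum_i\tr M_i\leq d\e$ and $\max_i\tr M_i\leq2\e\log N$.
\end{lemma}

\begin{proof}
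Write $P_{ij}=a_ia_jk(y_i-y_j)$, with $a_i>0$ and $k(z)=e^{-|z|^2/(2\e)}$. The function $(d\e-|z|^2)k(z)=-\e^2\Delta k(z)$ has nonnegative Fourier transform, so it is positive definite. Hence $\sum_{i,j}P_{ij}(d\e-|y_i-y_j|^2)\geq0$, which is the first bound. Since $a_i^2=P_{ii}\leq1$, we have $\sum_jP_{ij}e^{|y_i-y_j|^2/(2\e)}\leq N$. Jensen's inequality gives the second bound.
\end{proof}

To treat both problems at once, \emph{we set $M_i=0$ in the case of \eqref{EOT}}. By \eqref{e:objectives}, Lemma~\ref{l:deriv}, and Jensen's inequality, every stable cloud then satisfies
\begin{align}
|b_i-y_i|^2&\leq\tr M_i&&\text{for all }i,\label{e:first}\\
\mathcal E(V)&\leq\frac1N\sum_iv_i^T(\e\,\Id+2M_i)v_i&&\text{for all }V.\label{e:second}
\end{align}

\section{Accuracy of stable clouds}\label{s:upper}

Let $\sigma_i^2=\tr\Sigma_i$. We call an index $i$ \emph{wide} if
\begin{equation}\label{e:wide}
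\sigma_i^2>2d\e+4\tr M_i.
\end{equation}
For a nonempty set $A$ of indices and $i\in A$, define
\[
p_i^A(x)=\frac{p_i(x)}{\sum_{j\in A}p_j(x)},\qquad q_i^A=\max_{x\in\supp\mu}p_i^A(x).
\]
Each $p_i^A$ is log-concave on $\R^d$. We first show that stability prevents wide points from sharing their data with many other wide points.

\begin{proposition}\label{p:count}
If $Y$ is stable and $A$ is a nonempty set of wide indices, then $|A|\leq4\sum_{i\in A}q_i^A$.
\end{proposition}

\begin{proof}
Let $n=|A|$. By \eqref{e:wide}, for each $i\in A$ there is a unit vector $\theta_i$ with
\[
\lambda_i^2:=\theta_i^T\Sigma_i\theta_i>2\,\theta_i^T(\e\,\Id+2M_i)\theta_i.
\]
Set $s_i(x)=\theta_i\cdot(x-b_i)/\lambda_i$, which has mean zero and variance one under $\mu_i$.

Let $\E_A$ denote expectation conditional on $I\in A$, and let $\|\cdot\|_A$ be the corresponding $L^2$ norm. Under this law, $I$ is uniform on $A$, and equals $i$ with probability $p_i^A(X)$ given $X$. The $2n$ random variables
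\[
\sqrt n\,1_{\{I=i\}},\qquad\sqrt n\,s_i(X)1_{\{I=i\}},\qquad i\in A,
\]
are orthonormal. Let $\mathcal H$ be their span, and let $\Pi=\E_A[\,\cdot\,|X]$. The trace of the nonnegative quadratic form $w\mapsto\|\Pi w\|_A^2$ on $\mathcal H$ is
\begin{equation}\label{e:trace}
\sum_{i\in A}n\,\E_A\big[(1+s_i(X)^2)\,p_i^A(X)^2\big]=\sum_{i\in A}\int(1+s_i^2)\,p_i^A\,d\mu_i\leq2\sum_{i\in A}q_i^A.
\end{equation}

We now bound this trace from below. Given $c\in\R^A$, let $v_i=c_i\theta_i/\lambda_i$ for $i\in A$, and $v_i=0$ otherwise. By \eqref{e:second}, $\mathcal E(V)\leq\frac1{2N}\sum_ic_i^2$. Restrict the expectation defining $\mathcal E(V)$ to the event $I\in A$, which has probability $n/N$, and absorb $b_i\cdot v_i$ into $\varphi_i$. This gives
\[
\min_{\varphi\in\R^A}\big\|(\Id-\Pi)(c_Is_I(X)-\varphi_I)\big\|_A^2\leq\tfrac12\|c_Is_I(X)\|_A^2.
\]
The left side is a least squares problem, so a minimizer $\varphi$ can be chosen to depend linearly on $c$. Let $w_c=c_Is_I(X)-\varphi_I\in\mathcal H$. Its two terms are orthogonal, so $\|w_c\|_A\geq\|c_Is_I(X)\|_A$. Thus $c\mapsto w_c$ is injective, and
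\[
\|\Pi w_c\|_A^2=\|w_c\|_A^2-\|(\Id-\Pi)w_c\|_A^2\geq\tfrac12\|w_c\|_A^2.
\]
This holds on an $n$-dimensional subspace of $\mathcal H$, so the trace in \eqref{e:trace} is at least $n/2$.
\end{proof}

The next lemma does not use stability. It says that the regions where the $p_i^A$ are large, once translated by $y_i$, can be thickened by $\sqrt\e$ without creating much overlap. The translation is Minty's change of variables for monotone maps \cite{Minty}.

\begin{lemma}\label{l:pack}
For every nonempty $A$, every choice of points $x_i\in\R^d$, $i\in A$, and every $z\in\R^d$,
\[
\sum_{i\in A}p_i^A(x_i)\exp\Big(-\frac{|z-x_i-y_i|^2}{2\e}\Big)\leq1.
\]
\end{lemma}

\begin{proof}
Let $u_A(x)=\e\log\sum_{j\in A}e^{(x\cdot y_j-\psi_j)/\e}$, which is convex. Expanding the square gives
\[
\e\log p_i^A(x)-\tfrac12|z-x-y_i|^2=\big(z\cdot y_i-\psi_i-\tfrac12|y_i|^2\big)-\big(u_A(x)+\tfrac12|z-x|^2\big).
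\]
The first bracket does not depend on $x$, and the second does not depend on $i$. Hence all terms of the sum are maximized at one point $x_*$, the minimizer of the second bracket. The sum is therefore at most $\sum_ip_i^A(x_*)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Dividing all lengths by $R$ and $\e$ by $R^2$, we may assume $R=1$ and $\e\leq1$. The pair $(X,y_I)$ is a coupling of $\mu$ and $\nu_Y$. By \eqref{e:first}, \eqref{e:wide}, and Lemma~\ref{l:self},
\begin{equation}\label{e:split}
W_2^2(\mu,\nu_Y)\leq\frac1N\sum_i\big(|b_i-y_i|^2+\sigma_i^2\big)\leq7d\e+\frac1N\sum_{i\text{ wide}}\sigma_i^2.
\end{equation}
Note that $\sigma_i\leq1$ for every $i$. If $i$ is wide, then $\sigma_i^2>2\e$ and $\tr M_i<1/4$, so $|y_i|\leq3/2$ by \eqref{e:first}.

We first prove \eqref{e:cover}. Let $A$ be the set of all wide indices, which we may assume is nonempty. Then
\[
|\nabla\log p_i^A|=\frac1\e\Big|y_i-\sum_{j\in A}p_j^Ay_j\Big|\leq\frac3\e.
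\]
If the balls of radius $\e/3$ about $\xi_1,\dots,\xi_{\mathcal N}$ cover $\supp\mu$, it follows that $q_i^A\leq e\sum_lp_i^A(\xi_l)$. Summing over $i$ and using Proposition~\ref{p:count} gives $|A|\leq4e\mathcal N\leq11\mathcal N$. Together with \eqref{e:split}, this proves \eqref{e:cover}.

We turn to \eqref{e:upper}. For $0<t\leq1$, let $A_t$ be the set of wide indices with $\sigma_i\geq t$. We claim that
\begin{equation}\label{e:tail}
|A_t|\leq\frac{C_d\log(2/\e)}{t\,\e^{(d-1)/2}}.
\end{equation}
Since $\sum_{i\text{ wide}}\sigma_i^2=\int_0^12t|A_t|\,dt$, the claim and \eqref{e:split} imply \eqref{e:upper}.

Write $A=A_t$, assume $n=|A|\geq1$, and let $x_i\in\supp\mu$ attain $q_i^A$. The ball of radius $\sqrt\e$ about $x_i+y_i$ lies in $B_4$. Integrating Lemma~\ref{l:pack} over $z\in B_4$ gives $e^{-1/2}\e^{d/2}\sum_iq_i^A\leq4^d$. By Proposition~\ref{p:count}, $n\leq7\cdot4^d\e^{-d/2}$, and so
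\begin{equation}\label{e:log}
1\leq\ell:=\log(4n/\e)\leq C_d\log(2/\e).
\end{equation}

We now replace these balls by tubes. For $i\in A$,
\[
\sigma_i^2\leq\int|x-x_i|^2d\mu_i\leq\frac{\sigma_i^2}4+4\,\mu_i\big(|x-x_i|\geq\sigma_i/2\big),
\]
so $\mu_i(|x-x_i|\geq t/2)\geq3\sigma_i^2/16>3\e/8$. On the other hand, $\mu_i$ has density $np_i^A$ with respect to the law of $X$ given $I\in A$. Hence $\mu_i(p_i^A<e^{-\ell})\leq ne^{-\ell}=\e/4$. Comparing the two bounds, there is $x_i'\in B_1$ with
\[
|x_i'-x_i|\geq t/2\qquad\text{and}\qquad p_i^A(x_i')\geq e^{-\ell}.
\]
By log-concavity, $p_i^A\geq q_i^A/e$ on the segment from $x_i$ to $x_i+(x_i'-x_i)/\ell$, which has length at least $t/(2\ell)$. Let $T_i$ be the $\sqrt\e$-neighborhood of this segment, translated by $y_i$. Then $T_i\subset B_4$, and its volume is at least $c_d\,\e^{(d-1)/2}t/\ell$.

Given $z$, apply Lemma~\ref{l:pack} with the point of the $i$th segment that is closest to $z-y_i$. We obtain
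\[
e^{-3/2}\sum_{i\in A}q_i^A\,1_{T_i}(z)\leq1.
\]
Integrating over $B_4$ gives $\sum_iq_i^A\leq C_d\,\ell/(t\,\e^{(d-1)/2})$. Proposition~\ref{p:count} and \eqref{e:log} now yield \eqref{e:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gd}]
By Lemmas~\ref{l:deriv} and~\ref{l:self}, $D^2L\leq(1+4\log N)\Id$ everywhere. Consequently,
\begin{equation}\label{e:descent}
L(Y^k)-L(Y^{k+1})\geq\frac\tau2\|\nabla L(Y^k)\|^2=\frac12\|\nabla L(Y^k)\|\,\|Y^{k+1}-Y^k\|.
\end{equation}
We have $\OT_\e\geq\frac12W_2^2$, and the diagonal coupling gives $\OT_\e(\nu_Y,\nu_Y)\leq\e\log N$. Thus $L$ is coercive, and the iterates are bounded. For a real analytic function, a bounded sequence converges if it satisfies the descent inequality \eqref{e:descent} and does not move unless the value decreases \cite[Theorem 3.2]{AMA}. Hence $Y^k$ converges, and by \eqref{e:descent} the limit is critical.

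The map $g(Y)=Y-\tau\nabla L(Y)$ is $C^1$, and $Dg=\Id-\tau D^2L$ is everywhere invertible. For such a map, the initial points whose orbits converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than one form a null set \cite[Theorem 2]{Lee}. Every critical point that is not stable is a fixed point of this type.
\end{proof}

\section{Existence of spurious local minimizers}\label{s:trap}

Multiplying all lengths by $\sqrt\e$ turns $S_1$ into $S_\e/\e$, and maps gradient flows to gradient flows. We therefore take $\e=1$ in this section. We begin by constructing a pair of measures for which every atom of the fitted measure sits at the bottom of a well of the first variation.

\begin{proposition}\label{p:wells}
Let $d\geq2$ and $m=\binom{d+4}{4}$. There exist a uniform measure $\nu^*$ on $m$ distinct points $y_1^*,\dots,y_m^*$ and a compactly supported probability measure $\mu^*\neq\nu^*$ such that
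\[
\nabla\Psi_{\mu^*,\nu^*}(y_i^*)=0\quad\text{and}\quad D^2\Psi_{\mu^*,\nu^*}(y_i^*)\text{ is positive definite,}\qquad i=1,\dots,m.
\]
\end{proposition}

\begin{proof}
For $\beta\in C(B_1)$, write $\LL\beta(z)=\int_{B_1}e^{z\cdot\xi}\beta(\xi)\,d\xi$.

\emph{Step 1: a model function.} Since $d\geq2$, we may choose $m$ distinct points $\theta_1,\dots,\theta_m$ on the unit sphere. The functions $\xi^\alpha e^{\theta_i\cdot\xi}$, for multi-indices $1\leq|\alpha|\leq2$ and $1\leq i\leq m$, are linearly independent on $B_1$. Hence the gradients and Hessians of $\LL\beta$ at these points can be prescribed arbitrarily. Choose $\beta_1$ with $\nabla\LL\beta_1(\theta_i)=0$ and $D^2\LL\beta_1(\theta_i)=-\Id$ for all $i$. Choose a constant $\Lambda$ such that $\beta_0=\beta_1+\Lambda$ is positive on $B_1$.

The function $\LL\Lambda$ is radial, say $\LL\Lambda(z)=g(|z|^2)$. Define the polynomial
\[
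Q_0(z)=-g'(1)(|z|^2-1)-\tfrac12g''(1)(|z|^2-1)^2=\sum_{|\alpha|\leq4}Q_{0,\alpha}z^\alpha.
\]
The gradient and Hessian of $Q_0+\LL\Lambda$ vanish on the unit sphere. Thus $Q_0+\LL\beta_0$ has gradient $0$ and Hessian $-\Id$ at every $\theta_i$.

\emph{Step 2: perturbation of the model.} We claim that there is $\eta\in(0,1)$ with the following property. If
\[
\max_i|z_i-\theta_i|<\eta,\qquad\|Q-Q_0\|_{C^2(B_2)}<\eta,\qquad\|G-1\|_{C^2(B_2)}<\eta,
\]
then there is a positive $\beta\in C(B_1)$ such that $(Q+\LL\beta)/G$ has zero gradient and negative definite Hessian at every $z_i$.

To see this, fix an $md$-dimensional subspace $\Gamma\subset C(B_1)$ on which $\gamma\mapsto(\nabla\LL\gamma(\theta_i))_i$ is a bijection onto $\R^{md}$. For small $\eta$, the nearby linear map $\gamma\mapsto(\nabla(\LL\gamma/G)(z_i))_i$ is invertible on $\Gamma$, with uniformly bounded inverse. The gradient of $(Q+\LL\beta_0)/G$ at each $z_i$ is $O(\eta)$. All of these gradients can therefore be cancelled by taking $\beta=\beta_0+\gamma$, with $\gamma\in\Gamma$ and $\|\gamma\|_\infty=O(\eta)$. For small $\eta$, the function $\beta$ is positive and the Hessians are $-\Id+O(\eta)$. This proves the claim.

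\emph{Step 3: the fitted measure.} The determinant of the $m\times m$ matrix $(z_i^\alpha)_{i\leq m,\,|\alpha|\leq4}$ is a nonzero polynomial in $(z_1,\dots,z_m)$. Fix points $z_i$ within $\eta$ of $\theta_i$ at which it does not vanish; they are necessarily distinct. For $0<r\leq1$, define real numbers $c_i$ by
\[
\sum_ic_iz_i^\alpha=\alpha!\,Q_{0,\alpha}\,r^{-2|\alpha|},\qquad|\alpha|\leq4.
\]
Then $c_i=O(r^{-8})$. As in the flat limit of kernel interpolation \cite{DF}, Taylor expansion to fourth order gives
\[
Q(z):=\sum_ic_ie^{r^2z_i\cdot z}=Q_0(z)+O(r^{-8}r^{10})\qquad\text{in }C^2(B_2).
\]
Let $y_i^*=rz_i$, and let $\nu^*$ be uniform on these points. By \eqref{e:potential}, up to an additive constant, $\psi_{\nu^*,\nu^*}(y)=\log\sum_iw_ie^{y_i^*\cdot y}$ for some positive weights $w_i$ that sum to one. Whatever these weights are,
\[
G(z):=\sum_iw_ie^{r^2z_i\cdot z}=1+O(r^2)\qquad\text{in }C^2(B_2).
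\]
Fix $r$ so small that Step 2 applies, and let $\beta>0$ be the resulting function.

\emph{Step 4: the target.} Choose $K$ with $c_i+Kw_i>0$ for all $i$. Let $\zeta$ be the sum of $\sum_i(c_i+Kw_i)\delta_{y_i^*}$ and the image of $\beta(\xi)\,d\xi$ under $\xi\mapsto\xi/r$. This is a finite positive measure with compact support. Define
\[
\psi(y)=\log\int e^{x\cdot y}\,d\zeta(x),\qquad u(x)=\log\int e^{x\cdot y-\psi(y)}\,d\nu^*(y),\qquad\mu^*=e^u\zeta.
\]
The measure $e^{x\cdot y-\psi(y)}\zeta\otimes\nu^*=e^{x\cdot y-u(x)-\psi(y)}\mu^*\otimes\nu^*$ has marginals $\mu^*$ and $\nu^*$. Hence $\mu^*$ is a probability measure, this coupling is optimal, and $\psi_{\mu^*,\nu^*}=\psi$. Moreover, $\mu^*\neq\nu^*$, because $\mu^*$ has a nonzero absolutely continuous part. Finally, up to a positive constant factor,
\[
\exp\big(-\Psi_{\mu^*,\nu^*}(rz)\big)=\frac{Q(z)+KG(z)+\LL\beta(z)}{G(z)}=K+\frac{Q(z)+\LL\beta(z)}{G(z)}.
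\]
By Step 2, this function has a nondegenerate local maximum at each $z_i$, which gives the result.
\end{proof}

The wells in Proposition~\ref{p:wells} move when the fitted measure moves. We use the convexity inequality \eqref{e:convex} to control this effect.

\begin{proof}[Proof of Theorem~\ref{t:trap}]
Let $\mu^*,\nu^*$ be as in Proposition~\ref{p:wells}, and let $\Omega=B_{R_d}$ contain both supports in its interior. The space $\PP(\Omega)$ is compact, and $W_2$ metrizes its topology. Write $\Psi=\Psi_{\mu^*,\nu^*}$. Choose $\rho,\kappa>0$ such that the closed balls $U_i$ of radius $\rho$ about $y_i^*$ are disjoint, lie in the interior of $\Omega$, and satisfy
\[
\Psi(y)-\Psi(y_i^*)\geq\kappa|y-y_i^*|^2,\qquad\nabla\Psi(y)\cdot(y-y_i^*)\geq\kappa|y-y_i^*|^2\qquad\text{for }y\in U_i.
\]
By continuity of $\nabla\Psi_{\mu,\nu}$, there is $0<\delta\leq W_2(\mu^*,\nu^*)/4$ such that, whenever $W_2(\mu,\mu^*)\leq\delta$ and $W_2(\nu,\nu^*)\leq\delta$,
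\begin{equation}\label{e:inward}
\nabla\Psi_{\mu,\nu}(y)\cdot(y-y_i^*)>0\qquad\text{for }\rho/2\leq|y-y_i^*|\leq\rho.
\end{equation}

Next, there is $\eta>0$ such that
\begin{equation}\label{e:confine}
\min_i\nu(U_i)\geq\frac1m-\eta\ \text{ and }\ S_1(\mu^*,\nu)\leq S_1(\mu^*,\nu^*)+\eta\quad\Longrightarrow\quad W_2(\nu,\nu^*)<\frac\delta2.
\end{equation}
Otherwise, by compactness and since the $U_i$ are closed, there would be $\nu\neq\nu^*$ with $\nu(U_i)=1/m$ for all $i$ and $S_1(\mu^*,\nu)\leq S_1(\mu^*,\nu^*)$. This is impossible, because \eqref{e:convex} gives
\[
S_1(\mu^*,\nu)-S_1(\mu^*,\nu^*)\geq\kappa\sum_i\int_{U_i}|y-y_i^*|^2\,d\nu>0.
\]

Let $\chi_i$ be a smooth nonincreasing function of $|y-y_i^*|$ that equals one for $|y-y_i^*|\leq\rho/2$ and vanishes outside $U_i$. Since $S_1$ is uniformly continuous on $\PP(\Omega)^2$, there are open neighborhoods $\mathcal A$ of $\mu^*$ and $\mathcal B$ of $\nu^*$ such that, for all $\mu\in\mathcal A$ and $\nu_0\in\mathcal B$,
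\begin{enumerate}[(a)]
\item $W_2(\mu,\mu^*)\leq\delta$, and $\int\chi_i\,d\nu_0\geq1/m-\eta$ for all $i$;
\item every $\nu\in\PP(\Omega)$ with $S_1(\mu,\nu)\leq S_1(\mu,\nu_0)$ satisfies $S_1(\mu^*,\nu)\leq S_1(\mu^*,\nu^*)+\eta$.
\end{enumerate}
Set $c_d=W_2^2(\mu^*,\nu^*)/4$. If $\mu\in\mathcal A$ and $W_2(\nu,\nu^*)\leq\delta$, then $W_2^2(\mu,\nu)\geq c_d$.

We first prove (ii). By (a), (b), and \eqref{e:confine}, $W_2(\nu_0,\nu^*)<\delta/2$. Suppose there is a first time $T$ at which $W_2(\nu_T,\nu^*)=\delta$. On $(0,T)$, equations \eqref{e:flow} and \eqref{e:inward} give
\[
\frac d{dt}\int\chi_i\,d\nu_t=-\int\nabla\chi_i\cdot\nabla\Psi_{\mu,\nu_t}\,d\nu_t\geq0.
\]
Thus $\nu_T(U_i)\geq1/m-\eta$ for all $i$. Since the loss has not increased, (b) and \eqref{e:confine} give $W_2(\nu_T,\nu^*)<\delta/2$, a contradiction.

For (i), let $Y^0$ place either $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$ points at each $y_i^*$. If $N$ is large enough, depending only on $d$, then $\nu_{Y^0}\in\mathcal B$. Let $Y$ minimize $L$ over the compact set of clouds in which each point stays in the same ball $U_i$ as in $Y^0$. By (a), (b), and \eqref{e:confine}, $W_2(\nu_Y,\nu^*)<\delta/2$. If a point of $Y$ were on the boundary of its ball, then by \eqref{e:inward}, moving it toward the center would decrease $L$. Hence $Y$ is a local minimizer of \eqref{SD}, and $W_2^2(\mu,\nu_Y)\geq c_d$.

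Finally, by Lemma~\ref{l:feydy}, $S_1$ has a positive minimum on the compact set $\{W_2^2\geq c_d\}\subset\PP(\Omega)^2$. Every measure in $\PP(\Omega)$ can be approximated by $N$-point clouds, uniformly as $N\to\infty$, so the minimum of \eqref{SD} tends to zero uniformly in $\mu$. Thus $Y$ is not a global minimizer once $N\geq N_d$.
\end{proof}

\section{Sharpness}\label{s:lower}

Our examples consist of blocks that are too far apart to exchange a noticeable amount of mass. The following lemma makes this precise. We write $\OT^c_\e$ for the entropic cost with $\frac12|x-y|^2$ replaced by a continuous function $c(x,y)$.

\begin{lemma}\label{l:blocks}
Let $\alpha=\sum_{l=1}^kw_l\alpha_l$ and $\beta=\sum_{l=1}^kw_l\beta_l$ be mixtures with the same positive weights, where the $\alpha_l$ have disjoint compact supports, and so do the $\beta_l$. Suppose that $|c|\leq\e$ on each $\supp\alpha_l\times\supp\beta_l$, and that $c\geq\Delta$ on $\supp\alpha_l\times\supp\beta_{l'}$ for $l\neq l'$. Then
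\[
0\leq\sum_lw_l\big(\OT^c_\e(\alpha_l,\beta_l)-\e\log w_l\big)-\OT_\e^c(\alpha,\beta)\leq\e k\,e^{3-\Delta/\e}.
\]
\end{lemma}

\begin{proof}
The first inequality follows by mixing the optimal couplings of the blocks. For the second, we use the dual bound
\[
\OT_\e^c(\alpha,\beta)\geq\int f\,d\alpha+\int g\,d\beta-\e\Big(\iint e^{(f(x)+g(y)-c(x,y))/\e}\,d\alpha\,d\beta-1\Big).
\]
Let $f_l,g_l$ be optimal potentials for the $l$th block, normalized by $\int e^{g_l/\e}d\beta_l=1$. The equation $f_l=-\e\log\int e^{(g_l-c)/\e}d\beta_l$ gives $|f_l|\leq\e$ on $\supp\alpha_l$. The corresponding equation for $g_l$ then gives $|g_l|\leq2\e$ on $\supp\beta_l$. On the $l$th block, take $f=f_l-\frac\e2\log w_l$ and $g=g_l-\frac\e2\log w_l$. The diagonal blocks contribute $\sum_lw_l=1$ to the double integral. The others contribute at most $\sum_{l,l'}\sqrt{w_lw_{l'}}\,e^{3-\Delta/\e}\leq ke^{3-\Delta/\e}$.
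\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
It suffices to attain each of the two terms separately. Throughout, $\e_d\leq1/4$ is sufficiently small.

For \eqref{SD}, the term $\e$ is given by Theorem~\ref{t:trap}, as soon as $R_d\sqrt\e\leq1$. For \eqref{EOT}, let $\mu$ be uniform on two opposite points of norm $\sqrt\e/2$, and let $Y=0$. Then $b_i=0$ for all $i$, and $\mathcal E(V)\leq\E(X\cdot v_I)^2\leq\e\|V\|^2/4$. By Lemma~\ref{l:deriv}, $Y$ is a strict local minimizer, and $W_2^2(\mu,\nu_Y)=\e/4$.

For the second term, set $s^2=20\,\e\log(N/\e)$. If $s>1/4$, then $N>\e e^{1/(320\e)}\geq1/\e$. In this case the second term is at most a constant multiple of the first, and we are done. Assume $s\leq1/4$, and let $\mathbf e$ be the last coordinate vector. A maximal $s$-separated subset of $B_{1/2}\cap\mathbf e^\perp$ has at least $(2s)^{1-d}\geq2$ points. We may therefore choose $s$-separated points $z_0,\dots,z_n$ in this set, with
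\[
\min\{N,\tfrac12(2s)^{1-d}\}\leq n\leq N.
\]
Define
\[
\mu=\frac1{2N}\sum_{l=1}^n\big(\delta_{z_l+\mathbf e/2}+\delta_{z_l-\mathbf e/2}\big)+\Big(1-\frac nN\Big)\delta_{z_0}.
\]
Let $y_l^0=z_l$ for $1\leq l\leq n$, let $y_j^0=z_0$ for $j>n$, and let $\mathcal K=\{Y:\max_j|y_j-y_j^0|\leq\e\}$. Comparing last coordinates shows that every $Y\in\mathcal K$ satisfies $W_2^2(\mu,\nu_Y)\geq n/(16N)$. It remains to show that the minimum of $L$ over $\mathcal K$ is attained in the interior of $\mathcal K$.

For $Y\in\mathcal K$, both $\mu$ and $\nu_Y$ split into blocks indexed by $z_0,\dots,z_n$, with the same weights. (If $n=N$, we omit the block at $z_0$.) For the pair $(\mu,\nu_Y)$, use the cost $\frac12|x-y|^2-\frac12(x\cdot\mathbf e)^2$, which changes $\OT_\e$ by a constant. For $x$ in the $l$th block, this cost equals $\frac12|z_l-y|^2-(x\cdot\mathbf e)(y\cdot\mathbf e)$. For the pair $(\nu_Y,\nu_Y)$, use the original cost. In both cases, the cost is at most $\e$ in absolute value within a block. Across blocks it is at least $\frac12(s-2\e)^2-\frac\e2\geq s^2/4$, because $s^2\geq16\e$.

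Lemma~\ref{l:blocks} now gives, uniformly on $\mathcal K$,
\[
L(Y)=\mathrm{const}+\widetilde L(Y)+O(\e^6N^{-4}),\qquad
\widetilde L(Y)=\frac1{2N}\sum_{l=1}^n|y_l-z_l|^2+\frac12\Big(1-\frac nN\Big)\Phi(\beta).
\]
Here $\beta$ is the empirical measure of the points $y_j-z_0$, $j>n$. We have $\Phi(\beta)=\int|y|^2d\beta$ for \eqref{EOT}, and $\Phi(\beta)=H(\beta,\beta)$ for \eqref{SD}. In both cases, $\Phi(\beta)\geq H(\beta,\beta)\geq0$ and $\widetilde L(Y^0)=0$.

Let $Y$ be a boundary point of $\mathcal K$. If $|y_l-z_l|=\e$ for some $l\leq n$, then $\widetilde L(Y)\geq\e^2/(2N)$. Otherwise $n<N$, and $\beta$ has an atom of mass at least $1/N$ at $\e\theta$, for some unit vector $\theta$. Let $\bar y$ be the mean of $\beta$, let $h(y)=\theta\cdot(y-\bar y)$, and let $v=\int h^2d\beta$. Then $|\bar y|^2+v\geq\e^2/N$. Since $|h|\leq2\e\leq1$ on $\supp\beta$, the measure $(1+h(y)h(y'))\,\beta\otimes\beta$ is a coupling of $\beta$ with itself. Its relative entropy is at most its $\chi^2$ divergence, which is $v^2$. The integral of $y\cdot y'$ against it is at least $|\bar y|^2+v^2$. Hence
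\[
H(\beta,\beta)\geq|\bar y|^2+(1-\e)v^2\geq\frac{\e^4}{8N^2}.
\]
In either case, $\widetilde L(Y)\geq\e^4/(16N^3)$. For small $\e_d$, this exceeds twice the error term. Thus $L>L(Y^0)$ on the boundary of $\mathcal K$, and the minimum is attained in the interior.
\end{proof}

\section{Discussion}\label{s:disc}

We have determined, up to logarithmic factors, how inaccurate a local minimizer of an entropic transport loss can be. For an arbitrary target, all stable clouds lie within $O(\sqrt{d\e})$ of the data once there are enough points (Theorem~\ref{t:upper}), and gradient descent finds such a cloud from almost every initialization (Theorem~\ref{t:gd}). For $d\geq2$, the required number of points is sharp (Theorem~\ref{t:lower}). Debiasing removes the error of order $\sqrt\e$ from global minimizers, but not from local minimizers or from the gradient flow (Theorem~\ref{t:trap}).

Several questions remain open.
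\begin{itemize}
\item Close the logarithmic gap between Theorems~\ref{t:upper} and~\ref{t:lower}.
\item Decide whether Theorem~\ref{t:trap} holds for $d=1$. Our construction needs a sphere with more than two points.
\item Find the size of the constant $c_d$ in Theorem~\ref{t:trap}, which our argument does not make explicit.
\item Identify natural classes of targets, such as log-concave measures, for which local minimizers of \eqref{SD} converge to $\mu$ as $N\to\infty$ with $\e$ fixed.
\item Bound the number of iterations needed in Theorem~\ref{t:gd}, and extend the analysis to unbounded targets and other ground costs.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16(2):531--547, 2005.

\bibitem{CCL} G. Carlier, L. Chizat, and M. Laborde. Displacement smoothness of entropic optimal transport. \emph{ESAIM Control Optim. Calc. Var.}, 30, 2024.

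\bibitem{Craig} K. Craig, B. Osting, D. Wang, and Y. Xu. Wasserstein archetypal analysis. arXiv:2210.14298, 2022.

\bibitem{Cuesta} J. A. Cuesta-Albertos, C. Matr\'an, and J. Rodr\'iguez-Rodr\'iguez. Approximation to probabilities through uniform laws on convex sets. \emph{J. Theoret. Probab.}, 16:363--376, 2003.

\bibitem{Cuturi} M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. In \emph{NeurIPS}, 2013.

\bibitem{DF} T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. \emph{Comput. Math. Appl.}, 43:413--422, 2002.

\bibitem{Feydy} J. Feydy, T. S\'ejourn\'e, F.-X. Vialard, S. Amari, A. Trouv\'e, and G. Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. In \emph{AISTATS}, 2019.

\bibitem{Genevay} A. Genevay, G. Peyr\'e, and M. Cuturi. Learning generative models with Sinkhorn divergences. In \emph{AISTATS}, 2018.

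\bibitem{HL} M. Hardion and T. Lacombe. The Wasserstein gradient flow of the Sinkhorn divergence between Gaussian distributions. Preprint, 2026.

\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176:311--337, 2019.

\bibitem{Mena} G. Mena. On model-based clustering with entropic optimal transport. arXiv:2605.03240, 2026.

\bibitem{MenaEM} G. Mena, A. Nejatbakhsh, E. Varol, and J. Niles-Weed. Sinkhorn EM: An expectation-maximization algorithm based on entropic optimal transport. Preprint, 2020.

\bibitem{MSS} Q. M\'erigot, F. Santambrogio, and C. Sarrazin. Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. In \emph{NeurIPS}, 2021. arXiv:2106.07911.

\bibitem{Minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29:341--346, 1962.

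\bibitem{PCP} L. Portales, E. Cazelles, and E. Pauwels. On the sequential convergence of Lloyd's algorithms. arXiv:2405.20744, 2024.

\bibitem{Rose} K. Rose, E. Gurewitz, and G. C. Fox. Statistical mechanics and phase transitions in clustering. \emph{Phys. Rev. Lett.}, 65:945--948, 1990.

\bibitem{Sliced} Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910.

\bibitem{Yin} H. Yin, C. Liu, and X. Wang. EMS coreset: An efficient expectation-maximization algorithm for Sinkhorn coreset. arXiv:2608.16101, 2026.

\end{thebibliography}

\end{document}
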